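\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\sW}{\mathsf W}
\newcommand{\sV}{\mathsf V}
\newcommand{\bP}{\mathbf P}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\mac}{\mathrm{MAC}}
\newcommand{\val}{\mathrm{val}}
\allowdisplaybreaks

\title{The $\epsilon$-Capacity of Discrete Memoryless\\ Random Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
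\begin{document}
\maketitle

\begin{abstract}
Consider the Random Access Channel (RAC) of Yavas, Kostina, and Effros. An unknown number $k\le K$ of transmitters use identical encoders on a permutation-invariant, reducible channel, and the receiver must recover the unordered list of their messages at a scheduled time $n_k$. For finite alphabets and finite $K$, we determine the first-order limits of this model at all joint error probabilities. The achievable region is the intersection of a sequence of single-letter polyhedra, the $r$-th of which is accurate to within $k(k-1)/(2r)$ in the $k$-th error probability. For two active transmitters, the $\epsilon$-capacity is a single-letter staircase that can jump only at $\epsilon=1/2,1/3,1/4,\ldots$. On a two-transmitter collision channel with one additional feedback symbol, the optimal error probabilities over an interval of rates are given by Ramsey numbers when that symbol takes two or three values. For every $k\geq2$, under regularity conditions on the best i.i.d.\ input, a rank condition decides whether i.i.d.\ coding is first-order optimal at all small error probabilities or is beaten at every positive error probability. Finally, no computable formula covers all RACs: when $K$ and the channel form part of the input, no algorithm approximates to within one bit the largest sum-rate achievable with error probability strictly below a given algebraic number.
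\end{abstract}

\section{Introduction}
Devices that contend for an access point cannot agree beforehand on who will use which resource, since none of them knows which others are active. The classical Multiple Access Channel (MAC) does not capture this restriction. It gives every transmitter its own codebook, and therefore its own role. Polyanskiy's model \cite{polyanskiy} removes the roles: all transmitters share one codebook, and the receiver outputs an unordered list of messages.

Yavas, Kostina, and Effros \cite{yke} additionally let the number of active transmitters be unknown and call the result the Random Access Channel (RAC). Their rateless code, drawn i.i.d.\ from a distribution $P$, attains the sum-rate $I_k(P)$ of i.i.d.\ inputs whenever $k$ transmitters are active, up to a dispersion term that depends on a fixed error probability. If $P$ attains the sum-capacity of the MAC in operation, then random access costs nothing to first order. On many channels, however, the sum-capacity requires different transmitters to use different input distributions. The collision channel is the standard example: scheduling attains throughput $1$, while i.i.d.\ inputs attain the ALOHA throughput $(1-1/k)^{k-1}$. For such channels, the achievability bound of \cite{yke} and the MAC converse differ in their leading terms.

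\subsection{Contributions and Related Works}
This paper finds the leading term for every RAC with finite alphabets and finitely many transmitters. The answer depends on the error probability, although the channel is stationary, memoryless, and free of cost constraints. The reason is that a transmitter can select its role from a few bits of its own message, and a positive error probability can pay for the event that the selected roles are incompatible. Theorem~\ref{thm:region} shows that no code does better. It thereby turns the coding problem into a problem of extremal hypergraph theory.

For two transmitters, Tur\'an's theorem solves the extremal problem, giving a single-letter $\epsilon$-capacity for every channel and every $\epsilon$ (Theorem~\ref{thm:two}). For any number of transmitters and under regularity conditions, Theorem~\ref{thm:small} identifies the channels on which the rate of \cite{yke} is optimal at small error probabilities. Theorem~\ref{thm:unc} shows that the passage to the limit in Theorem~\ref{thm:region} cannot be replaced by a computable formula valid for all $K$.

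For the MAC with distinct encoders, the capacity region \cite{ahlswede71,liao} does not depend on the error probability. Dueck \cite{dueck} and Ahlswede \cite{ahlswede82} prove this strong converse by wringing. Kosut \cite{kosut} sharpens its remainder, and Yavas and Tan \cite{yavastan} find the exact second-order term for a broad class of two-transmitter MACs. These converses bound the RAC sum-rate by the MAC sum-capacity and do not exploit identical encoding. The Gaussian RAC, on which one input distribution attains all sum-capacities, is treated in \cite{ykegauss}. Capacities that vary with $\epsilon$ are known for compound and mixed channels \cite{aw,hanyagi}, where the cause is uncertainty about the channel, and under per-user error with a growing number of users \cite{ravikoch}.

Several of our tools have precedents. Assigning activity patterns to transmitters recalls the protocol sequences of Massey and Mathys \cite{mm}. Kang and Yu \cite{kangyu} relate feedback for collision-free scheduling to hypergraph covering. Wang \emph{et al.} \cite{wang} use extremal graph theory to constrain the joint types of codeword pairs in adversarial coding. Our converse combines the averaging argument of Katona, Nemetz, and Simonovits \cite{kns} with wringing, applied to many overlapping sets of codewords at once.

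Uncomputability is known for channels with memory \cite{elkouss}, and an undecidability result for entanglement-assisted MACs appears in \cite{leditzky}. We take from Hatami and Norine \cite{hn} the idea of encoding Hilbert's tenth problem in an inequality that is tight at reciprocals of integers. Li and Liu \cite{liliu} prove undecidability results for hypergraph Tur\'an densities. We do not use those results, since our hypergraphs are specified by time-averaged information inequalities and not by a freely chosen forbidden subhypergraph.

\subsection{Paper Organization}
Section~\ref{sec:setup} defines the model. Section~\ref{sec:main} states the results and works out an example. Section~\ref{sec:proofs} describes the code and proves Theorems~\ref{thm:region}--\ref{thm:small}. Section~\ref{sec:unc} proves Theorem~\ref{thm:unc}, and Section~\ref{sec:conc} concludes. The lemmas are proved in the Appendix.

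\section{Problem Setup}\label{sec:setup}
Logarithms have base $2$, and $[r]=\{1,\dots,r\}$. Vector inequalities hold coordinatewise. For $r\ge k$, let
\begin{equation}
\alpha_{r,k}\triangleq\frac{r(r-1)\cdots(r-k+1)}{r^k}\ge 1-\frac{k(k-1)}{2r}.
\end{equation}

\subsection{Assumptions on the Channel}
A RAC consists of finite alphabets $\cX$ and $\cY$, a silence symbol $0\in\cX$, and memoryless channels $\sW_k$ from $\cX^k$ to $\cY$ for $0\le k\le K<\infty$. As in \cite{yke}, each $\sW_k$ is \emph{permutation-invariant} in its inputs, and the family is \emph{reducible}:
\begin{equation}
\sW_s(\cdot|x_1,\dots,x_s)=\sW_k(\cdot|x_1,\dots,x_s,0,\dots,0),\qquad s<k.
\end{equation}
We also assume throughout that a lone transmitter can be heard, i.e., $\sW_1(\cdot|x^*)\ne \sW_1(\cdot|0)$ for some $x^*\in\cX$. The friendliness and interference assumptions of \cite{yke} are not needed.

\subsection{Code Definition}
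We allow the receiver's first feedback transmission to carry one of $L$ different ``continue'' symbols. The case $L=1$ is the model of \cite[Def.~1]{yke}.

\begin{definition}
A code with $M$ messages and times $n_0<n_1<\dots<n_K$ has a common randomness variable $U$, independent of the messages, and codewords $\mathsf f_\ell(U,w)\in\cX^{n_K}$ for $\ell\in[L]$ and $w\in[M]$. The first $n_0$ symbols of $\mathsf f_\ell(U,w)$ do not depend on $\ell$. At time $n_0$, the receiver either stops the transmission or broadcasts an index $\ell\in[L]$, after which each active transmitter continues with $\mathsf f_\ell$. At time $n_j$, $j\ge1$, the receiver either outputs $j$ messages and stops the transmission or lets it continue. Its decisions are functions of $U$ and the outputs received so far. When $k$ transmitters are active, their messages are independent and uniform, and an error occurs unless the receiver stops at time $n_k$ and outputs those messages up to a permutation.
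\end{definition}

Fix $\bm\tau=(\tau_1,\dots,\tau_K)$ with $0=\tau_0<\tau_1<\dots<\tau_K$. Let $\cE_L(\bm\tau)$ be the set of $\bm\epsilon\in[0,\infty)^K$ for which there are codes such that, as $M\to\infty$,
\[
n_k/\log M\to\tau_k\qquad(0\le k\le K),
\]
the error probability for $k=0$ vanishes, and the limit superior of the error probability for each $k\ge1$ is at most $\epsilon_k$. A diagonal argument shows that $\cE_L(\bm\tau)$ is closed.

The sum-rate with $k$ active transmitters is $k/\tau_k$. Let $\epsilon^*_{k,L}(R)$ be the infimum of $\epsilon_k$ over all $\bm\epsilon\in\cE_L(\bm\tau)$ and all $\bm\tau$ with $k/\tau_k=R$. The \emph{$\epsilon$-capacity} for $k$ transmitters is
\begin{equation}\label{eq:cap}
C_k(\epsilon)\triangleq\sup\{R:\epsilon^*_{k,1}(R)<\epsilon\},\qquad 0<\epsilon\le1.
\end{equation}
Using a weak inequality in \eqref{eq:cap} would change this nondecreasing function only at its jumps.

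\subsection{Schedules and Plans}
Let $\bP=(P_1,\dots,P_r)$ be distributions on $\cX$. We call their indices \emph{classes}. For $\emptyset\ne S\subseteq E\subseteq[r]$ with $|E|\le K$, define
\begin{equation}
I_{S|E}(\bP)\triangleq I(X_S;Y|X_{E\setminus S}),\qquad I_E(\bP)\triangleq I_{E|E}(\bP),
\end{equation}
where the $X_i\sim P_i$ are independent and $Y$ is the output of $\sW_{|E|}$ with input $X_E$.

\begin{definition}
A \emph{schedule} on $r$ classes is a piecewise constant map $t\mapsto\bP(t)$ on $[0,\tau_K]$. It \emph{serves} a set $E\subseteq[r]$ of size $k$ if
\begin{equation}\label{eq:serve}
\int_0^{\tau_k}I_{S|E}(\bP(t))\,dt\ge|S|\qquad\text{for all }\emptyset\ne S\subseteq E.
\end{equation}
A \emph{plan} is a list of $L$ schedules on the same classes. It serves $E$ if one of its schedules does. Its \emph{density} $d_k$ is the fraction of the $k$-subsets of $[r]$ that it serves.
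\end{definition}

By Carath\'eodory's theorem, schedules with at most $K3^r$ pieces suffice. Write $I_k(P)$ for the mutual information across $\sW_k$ with inputs i.i.d.\ $P$, and let
\begin{equation}\label{eq:Cr}
C_k^{\iid}\triangleq\max_PI_k(P),\qquad
C_k^{(r)}\triangleq\max_{P_1,\dots,P_r}\binom rk^{-1}\sum_{|E|=k}I_E(\bP)\quad(r\ge k).
\end{equation}
The sum-capacity of the MAC $\sW_k$ is $C_k^{\mac}=C_k^{(k)}$.

\begin{lemma}\label{lem:complete}
(a) A schedule serving all $k$-subsets of $[r]$ exists if and only if $k/\tau_k\le C_k^{(r)}$.

(b) The average in \eqref{eq:Cr} is at most $I_k(\bar P)/\alpha_{r,k}$, where $\bar P=\frac1r\sum_iP_i$. Hence $C_k^{\iid}\le C_k^{(r)}\le C_k^{\iid}/\alpha_{r,k}$.
\end{lemma}

\section{Main Results}\label{sec:main}
In all statements, a RAC satisfies the assumptions of Section~\ref{sec:setup}.

\subsection{The Achievable Region}
For $r\ge K$, let $\cE_L^{(r)}(\bm\tau)$ be the set of vectors that dominate a convex combination of the vectors $(1-d_1,\dots,1-d_K)$ of plans on $r$ classes. Densities take finitely many values, so this set is a polyhedron.

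\begin{theorem}\label{thm:region}
For every RAC, every $L\ge1$, every $\bm\tau$, and every $r\ge K$,
\begin{equation}\label{eq:region}
\cE_L^{(r)}(\bm\tau)+\Big(\frac{k(k-1)}{2r}\Big)_{k\in[K]}\ \subseteq\ \cE_L(\bm\tau)\ \subseteq\ \cE_L^{(r)}(\bm\tau).
\end{equation}
Consequently, $\cE_L(\bm\tau)=\bigcap_{r\ge K}\cE_L^{(r)}(\bm\tau)$. Moreover, if $r\ge k$ and $d^*$ is the largest density $d_k$ of a plan on $r$ classes with $\tau_k=k/R$, then
\begin{equation}\label{eq:single}
1-d^*\le\epsilon^*_{k,L}(R)\le1-\alpha_{r,k}\,d^*.
\end{equation}
\end{theorem}

A density greater than $1-1/\binom rk$ equals $1$. Thus \eqref{eq:single} and Lemma~\ref{lem:complete} give the following.

\begin{corollary}\label{cor:bounds}
For $r\ge k$,
\[
C_k(\epsilon)\le C_k^{(r)}\ \text{ if }\epsilon\le\tbinom rk^{-1},\qquad\quad
C_k(\epsilon)\ge C_k^{(r)}\ \text{ if }\epsilon>1-\alpha_{r,k}.
\]
In particular, $C_k(\epsilon)\to C_k^{\iid}$ as $\epsilon\to0$, and $C_k(\epsilon)=C_k^{\mac}$ for $\epsilon>1-k!/k^k$. The strong converse holds, i.e., $C_k$ is constant, if and only if $C_k^{\iid}=C_k^{\mac}$.
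\end{corollary}

\subsection{Two Active Transmitters}
Let $\omega_L(R)\in\{1,2,\dots,\infty\}$ be the supremum of those $r$ for which some plan on $r$ classes serves all pairs when $\tau_2=2/R$.

\begin{theorem}\label{thm:two}
For every RAC with $K\ge2$, we have $\epsilon^*_{2,L}(R)=1/\omega_L(R)$. For every $\epsilon\in(0,1]$,
\begin{equation}\label{eq:stair}
C_2(\epsilon)=\max_{P_1,\dots,P_r}\ \frac{2}{r(r-1)}\sum_{i<j}I_{\{i,j\}}(\bP),\qquad r=\lfloor1/\epsilon\rfloor+1.
\end{equation}
\end{theorem}

Thus, whatever the channel and the rate, the optimal limiting error probability for two transmitters is one of $0,1,\frac12,\frac13,\ldots$.

\subsection{Small Error Probabilities}
Let $\sV_P(y|x)\triangleq\E[\sW_k(y|x,X_2,\dots,X_k)]$, with $X_2,\dots,X_k$ i.i.d.\ $P$, be the channel that one transmitter sees when the others are treated as noise. Its rows are indexed by $x\in\cX$.

\begin{theorem}\label{thm:small}
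Fix a RAC and $2\le k\le K$.

(a) Suppose that every maximizer $P$ of $I_k$ has full support and that the rows of each such $\sV_P$ are linearly independent. Then $C_k(\epsilon)=C_k^{\iid}$ for all sufficiently small $\epsilon>0$.

(b) Suppose that some maximizer $P$ has full support, that the Hessian of $I_k$ along the probability simplex is negative definite at $P$, and that the rows of $\sV_P$ are linearly dependent. Then there is a $c>0$ such that $C_k(\epsilon)\ge C_k^{\iid}+c\,\epsilon^2$ for all $\epsilon\in(0,1]$.
\end{theorem}

The rows are necessarily dependent when $|\cX|>|\cY|$.

\subsection{Uncomputability}
For fixed $r$, the bounds \eqref{eq:single} enclose $C_k(\epsilon)$ between the values of two finite-dimensional optimization problems. Both values converge to $C_k(\epsilon)$ if $C_k$ is continuous at $\epsilon$. For two transmitters, \eqref{eq:stair} covers the jumps as well. Nothing comparable is possible in general.

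\begin{theorem}\label{thm:unc}
There is no algorithm that takes as input $K$, a RAC with rational transition probabilities, and an algebraic number $\epsilon\in(0,1)$, and outputs a number within one bit of $C_K(\epsilon)$ as defined in \eqref{eq:cap}.
\end{theorem}

The number of transmitters and the alphabet sizes in our proof are unbounded. Since the difficulty lies at the jumps, the proof uses the strict inequality in \eqref{eq:cap}.

\subsection{Comparison With the Existing Results}
The code of \cite[Th.~1]{yke} has first-order sum-rate $I_k(P)\le C_k^{\iid}$ at every error probability, and the MAC converses \cite{dueck,ahlswede82,kosut,yavastan} have first-order term $C_k^{\mac}$. Corollary~\ref{cor:bounds} identifies these as the two extreme values of $C_k(\epsilon)$, and Theorem~\ref{thm:region} describes the values between them.

The extremes already differ for the binary channel of \cite[Example~2]{yke} whose output is $1$ with probability $0.11$, $0.89$, or $0.7$ when zero, one, or two inputs are $1$. With $h_b$ denoting binary entropy, $C_2^{\mac}=1-h_b(0.11)$. Bernoulli$(p)$ inputs give the smaller value
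\[
H(Y)-h_b(0.11)-p^2\big(h_b(0.7)-h_b(0.11)\big).
\]
Since $H(Y)=1$ at $p\approx0.31$, all maximizers lie in $(0,1/2)$, whereas the rows of $\sV_P$ coincide only at $p\approx0.80$. The best i.i.d.\ rate is therefore optimal for small $\epsilon$, by Theorem~\ref{thm:small}(a), and suboptimal for $\epsilon>1/2$.

Theorem~\ref{thm:small} also holds, with other constants, for the per-user error probability \cite{polyanskiy} of a list of $k$ messages produced at time $n_k$. Indeed, up to a vanishing term, that probability lies between $1/k$ times the joint error probability and the joint error probability itself.

\subsection{An Example RAC}
\begin{example}[Collision channel with hard decisions]
Let $\cX=\{0,+,-\}$ and $\cY=\{+,-\}$. If exactly one input is nonzero, the output equals that input. Otherwise, the output is a fair coin flip. Then $I_E\le1-H(Y|X_E)$, which is the probability that exactly one input is nonzero, and equality holds when the signs are uniform. This probability is multilinear in the activity probabilities, so
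\begin{equation}
C_k^{\iid}=\Big(1-\frac1k\Big)^{k-1},\qquad C_k^{(r)}=\max_j\ j\binom{r-j}{k-1}\Big/\binom rk .
\end{equation}
By Theorem~\ref{thm:two}, $C_2(\epsilon)=1$ for $\epsilon>1/2$, and
\begin{equation}
C_2(\epsilon)=\frac{j}{2j-1}\qquad\text{for }\frac1{2j}<\epsilon\le\frac1{2j-2},\quad j=2,3,\dots
\end{equation}
With $a=P(+)+P(-)$ and $b=P(+)-P(-)$,
\[
I_k(P)=ka(1-a)^{k-1}-1+h_b\big(\tfrac12+\tfrac k2b(1-a)^{k-1}\big).
\]
The Hessian at the maximizer $(a,b)=(1/k,0)$ is negative definite. By Theorem~\ref{thm:small}(b), the ALOHA throughput is exceeded for every $k\ge2$ and every $\epsilon>0$.

We next show that for $2/3<R\le4/5$,
\begin{equation}\label{eq:ramsey}
\epsilon^*_{2,1}(R)=\frac12,\qquad\epsilon^*_{2,2}(R)=\frac15,\qquad\epsilon^*_{2,3}(R)=\frac1{16}.
\end{equation}
Since $C_2^{(3)}=2/3$, no schedule serves all three pairs of a triangle. A plan serving all pairs therefore yields an $L$-coloring of the edges of a complete graph with no monochromatic triangle. The Ramsey numbers of the triangle for one, two, and three colors are $3$, $6$, and $17$ \cite{gg}. Hence $\omega_L(R)$ is at most $2$, $5$, and $16$, respectively.

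To match these bounds, we use the coloring of \cite{gg}. Take the classes to be the elements of $\mathbb F_{16}$, and let $G$ be one of the three cosets of the fifth roots of unity in $\mathbb F_{16}^{\times}$. The five elements of $G$ sum to zero, and any four are linearly independent over $\mathbb F_2$. For each element there is thus a linear functional $\lambda$ that vanishes on it and equals $1$ on the other four. Divide $[0,\tau_2]$ equally among the ten sets $\{\lambda=0\}$ and $\{\lambda=1\}$. Classes in the current set send uniform signs, and the others are silent. If $x+y\in G$, then each of $x$ and $y$ is the only active member of $\{x,y\}$ for a fraction $2/5$ of the time. Since $\tau_2\ge5/2$, the pair is served. The three cosets cover all pairs, so $\omega_3(R)=16$. The partial sums of $G$ form a served pentagon, and the complete graph on five vertices is a union of two pentagons, so $\omega_2(R)=5$. A single served pair gives $\omega_1(R)=2$. Theorem~\ref{thm:two} now gives \eqref{eq:ramsey}.
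\end{example}

\section{The RAC Code and Its Optimality}\label{sec:proofs}
In this section, $N=\log M$, and $r$ is fixed as $M\to\infty$.

\subsection{Code Design and Achievability in Theorem~\ref{thm:region}}
Fix a plan $\bP^1(\cdot),\dots,\bP^L(\cdot)$ on $r$ classes and $\delta>0$. Set $n_0=r\lceil\sqrt N\rceil$ and $n_k=n_0+\lfloor(1+\delta)\tau_kN\rfloor$.

\noindent\textbf{Encoder Design:} Partition $[M]$ into $r$ classes whose sizes differ by at most one. Divide the first $n_0$ channel uses into $r$ equal slots. A message of class $i$ sends $x^*$ throughout slot $i$ and $0$ in the other slots. Symbol $n_0+j$ of its $\ell$-th codeword is drawn from $P^\ell_i\big(j/((1+\delta)N)\big)$. All draws are independent.

\noindent\textbf{Decoder Design:} In each slot, the receiver tests $\sW_1(\cdot|x^*)$ against $\sW_1(\cdot|0)$. This gives an estimate $\hat E$ of the set of classes present. If $\hat E=\emptyset$, the receiver stops. If the plan serves $\hat E$, it broadcasts the index of a schedule that serves $\hat E$, waits until time $n_{|\hat E|}$, and applies a MAC decoder for the codebooks of the classes in $\hat E$. Otherwise, it acts arbitrarily.

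If the active messages lie in distinct classes, then reducibility and permutation-invariance imply that $\hat E$ is correct with probability tending to $1$. This includes the case $k=0$. If the set $E$ of these classes is served, the transmitters use independent random codebooks of size at most $M$. By \eqref{eq:serve}, the mutual information accumulated for each $S\subseteq E$ is at least $(1+\delta)|S|N-O(1)$. The random coding theorem for the MAC with coded time sharing \cite[Ch.~4]{egk} shows that the expected error probability vanishes. There are finitely many sets $E$, so one realization of the codebooks works for all of them.

The probability that $k$ messages lie in distinct classes forming a served set tends to $\alpha_{r,k}d_k$. Letting $\delta\to0$ slowly proves the upper bound in \eqref{eq:single}, without common randomness. Using $U$ to choose among finitely many plans proves the first inclusion in \eqref{eq:region}.

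\subsection{Converse in Theorem~\ref{thm:region}}
Consider a sequence of codes achieving $\bm\epsilon$. For a value $u$ of $U$, an index $\ell$, and a $k$-tuple $w$ of messages, let $\cD_{u,\ell}(w)\subseteq\cY^{n_k}$ be the set of outputs on which the receiver broadcasts $\ell$, stops at time $n_k$, and outputs $w$ up to a permutation. The conditional probability of success given $(u,w)$ is
\[
\sum_{\ell=1}^L\sW_k^{n_k}\big(\cD_{u,\ell}(w)\,\big|\,\mathsf f_\ell(u,w_1),\dots,\mathsf f_\ell(u,w_k)\big).
\]
Call $w$ \emph{$\ell$-good} if the $\ell$-th term is at least $1/N$.

Draw $r$ independent uniform messages $W_1,\dots,W_r$. Their \emph{pattern} $\mathsf H$ is the set of pairs $(\ell,E)$, with $E\subseteq[r]$ and $1\le|E|\le K$, for which $W_E$ is $\ell$-good. For $k\le\min\{r,K\}$, let $d_k(\mathsf H)$ be the fraction of the $k$-subsets of $[r]$ that occur in $\mathsf H$. The probability of success with $k$ transmitters is at most
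\begin{equation}\label{eq:sample}
\E[d_k(\mathsf H)]+L/N.
\end{equation}
Call a pattern $H$ \emph{feasible} if there is a plan whose $\ell$-th schedule serves $E$ for all $(\ell,E)\in H$. We prove the following claim.

\emph{If, for infinitely many $M$, some $u$ satisfies $\Prob[\mathsf H=H|U=u]\ge1/N$, then $H$ is feasible.}

The number of patterns does not depend on $M$, so the claim implies that $\mathsf H$ is feasible with probability $1-O(1/N)$. Then \eqref{eq:sample} gives both the second inclusion in \eqref{eq:region} and the lower bound in \eqref{eq:single}.

To prove the claim, restrict attention to these $M$ and $u$, and fix $\ell$. Let $\tilde W=(\tilde W_1,\dots,\tilde W_r)$ be uniform on the set of tuples with pattern $H$. This set has at least $M^r/N$ elements. Let $X_{i,t}$ be symbol $t$ of $\mathsf f_\ell(u,\tilde W_i)$, and write $\mathbf X_t=(X_{1,t},\dots,X_{r,t})$.

\emph{Step 1: Wringing.} For an $r$-tuple $A$ of random variables, let $\Gamma(A|Z)=\sum_iH(A_i|Z)-H(A|Z)\ge0$. Then $\Gamma(\tilde W)\le\log N$. Since $X_{i,t}$ is a function of $\tilde W_i$,
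\[
H(\tilde W_i|Z,\mathbf X_t)\le H(\tilde W_i|Z)-H(X_{i,t}|Z),\qquad
H(\tilde W|Z,\mathbf X_t)=H(\tilde W|Z)-H(\mathbf X_t|Z).
\]
Therefore $\Gamma(\tilde W|Z,\mathbf X_t)\le\Gamma(\tilde W|Z)-\Gamma(\mathbf X_t|Z)$. Start with a constant $Z$, and append $\mathbf X_t$ to $Z$ whenever $\Gamma(\mathbf X_t|Z)>N^{-1/2}$. This process ends after at most $\sqrt N\log N$ steps. The resulting $Z=z(\tilde W)$ takes values in a set $\mathcal Z$ of size $2^{o(N)}$, and
\begin{equation}\label{eq:wrung}
\Gamma(\mathbf X_t|Z)\le N^{-1/2}\qquad\text{for all }t\le n_K.
\end{equation}
The same $Z$ is used for every set $E$ below.

\emph{Step 2: Rate constraints.} Fix $(\ell,E)\in H$ with $|E|=k$, and fix $\emptyset\ne S\subseteq E$. Let $Y_t$, $t\le n_k$, be the outputs of $\sW_k$ with inputs $X_{E,t}$. Define
\[
Q_t(y|x,z)=\Big(1-\frac1N\Big)\Prob[Y_t=y|X_{E\setminus S,t}=x,Z=z]+\frac1{N|\cY|},
\]
choosing any conditional distribution when the conditioning event has probability zero. Let $Q(\cdot|w_{E\setminus S},z)$ be the product of these distributions along the codewords of $w_{E\setminus S}$. Given $\tilde W=w$, the sum
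\[
\sum_{t\le n_k}\log\frac{\sW_k(Y_t|X_{E,t})}{Q_t(Y_t|X_{E\setminus S,t},Z)}
\]
has independent terms, each almost surely $O(\log N)$ in absolute value. Denote its mean by $\mu(w)$. By Hoeffding's inequality, for large $N$ it exceeds $\mu(w)+N^{2/3}$ with probability at most $1/(2N)$. Since $w_E$ is $\ell$-good, a change of measure gives
\begin{equation}\label{eq:lower}
Q\big(\cD_{u,\ell}(w_E)\,\big|\,w_{E\setminus S},z(w)\big)\ge\frac1{2N}\,2^{-\mu(w)-N^{2/3}}.
\end{equation}
For fixed $w_{E\setminus S}$, an output sequence belongs to $\cD_{u,\ell}(w_E)$ for at most $|S|!$ values of $w_S$. The expectation of the left side of \eqref{eq:lower} over $w=\tilde W$ is therefore at most
\[
\frac N{M^r}\sum_{z\in\mathcal Z}\sum_{w\in[M]^r}Q\big(\cD_{u,\ell}(w_E)\,\big|\,w_{E\setminus S},z\big)\le N\,|\mathcal Z|\,|S|!\,M^{-|S|}.
\]
Jensen's inequality and the definition of $Q_t$ now yield
\begin{equation}\label{eq:rate}
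|S|N-o(N)\le\E[\mu(\tilde W)]\le\sum_{t\le n_k}I(X_{S,t};Y_t|X_{E\setminus S,t},Z)+O(1).
\end{equation}

\emph{Step 3: Extracting a schedule.} Let $\bP_{t,z}$ be the $r$-tuple of marginals of $\mathbf X_t$ given $Z=z$. The left side of \eqref{eq:wrung} is the average divergence between the conditional distribution of $\mathbf X_t$ and the product of these marginals. By Pinsker's inequality and the uniform continuity of entropy, the $t$-th term in \eqref{eq:rate} equals $\E[I_{S|E}(\bP_{t,Z})]+o(1)$, uniformly in $t$.

Let $\mathbf I(\bP)$ be the vector of all $I_{S|E}(\bP)$. For each $j\in[K]$, the average of $\E[\mathbf I(\bP_{t,Z})]$ over $n_{j-1}<t\le n_j$ lies in the convex hull of the range of $\mathbf I$, which is compact. Along a subsequence, these averages converge to vectors $\mathbf v_j$ in that hull. Since $n_0=o(N)$, \eqref{eq:rate} gives
\[
\sum_{j\le|E|}(\tau_j-\tau_{j-1})\,\mathbf v_j(S,E)\ge|S|
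\]
for all $(\ell,E)\in H$ and all $S$. Each $\mathbf v_j$ is a finite convex combination of values of $\mathbf I$. Dividing $[\tau_{j-1},\tau_j]$ accordingly gives a schedule that serves all of these sets $E$. Repeating the argument for each $\ell$ proves the claim. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:two}}
Write $\omega=\omega_L(R)$. If all pairs of $r$ classes are served, then \eqref{eq:single} gives $\epsilon^*_{2,L}(R)\le1/r$. Thus $\epsilon^*_{2,L}(R)\le1/\omega$.

Conversely, let $\omega<\infty$. A plan restricted to a subset of its classes is again a plan, so the graph of pairs served by any plan has no clique on $\omega+1$ vertices. By Tur\'an's theorem \cite{turan}, such a graph on $r$ vertices has at most $(1-1/\omega)r^2/2$ edges. Hence $d^*\le(1-1/\omega)\,r/(r-1)$, and letting $r\to\infty$ in \eqref{eq:single} gives $\epsilon^*_{2,L}(R)\ge1/\omega$.

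Finally, $1/\omega<\epsilon$ if and only if $\omega\ge r=\lfloor1/\epsilon\rfloor+1$. For $L=1$, Lemma~\ref{lem:complete}(a) shows that this is equivalent to $R\le C_2^{(r)}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:small}}
Let $P_i=\bar P+h_i$ with $\sum_ih_i=0$, and put $\sigma^2=\frac1r\sum_i\|h_i\|^2$. Let $(i_1,\dots,i_k)$ be a uniformly random tuple of distinct classes, forming a set $E$. Then
\begin{equation}\label{eq:without}
\E[h_{i_j}\,|\,i_l,\ l\ne j]=-\frac1{r-k+1}\sum_{l\ne j}h_{i_l}.
\end{equation}
Let $Q_E$ be the output distribution under $P_{i_1},\dots,P_{i_k}$, and let $\bar Q$ be the output distribution under i.i.d.\ $\bar P$. Let $\Lambda$ be the symmetric $k$-linear form with coefficients $D(\sW_k(\cdot|x_1,\dots,x_k)\|\bar Q)$. These coefficients are bounded as long as $\bar P$ stays away from the boundary of the simplex. We have
\begin{equation}\label{eq:golden}
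I_E(\bP)=\Lambda(P_{i_1},\dots,P_{i_k})-D(Q_E\|\bar Q),\qquad\Lambda(\bar P,\dots,\bar P)=I_k(\bar P).
\end{equation}

(a) Let $\bP$ attain $C_k^{(r)}$. By Lemma~\ref{lem:complete}(b), $\bar P$ approaches the compact set of maximizers of $I_k$ as $r\to\infty$. For large $r$, therefore, $\bar P$ stays away from the boundary, and $\|h\sV_{\bar P}\|\ge c_1\|h\|$ for all $h$, with $c_1>0$ independent of $r$.

Expand $\Lambda(P_{i_1},\dots,P_{i_k})$ in the $h_{i_j}$. The terms of degree one have mean zero. By \eqref{eq:without} and the Cauchy--Schwarz inequality, the terms of higher degree have mean $O(\sigma^2/r)$. Expanding $Q_E$ in the same way shows that $\E[Q_E-\bar Q|i_1]$ differs from $h_{i_1}\sV_{\bar P}$ by $O(\sigma/r)$ in root mean square. Pinsker's and Jensen's inequalities then give $\E[D(Q_E\|\bar Q)]\ge c_2\sigma^2$ for large $r$, with $c_2>0$ independent of $r$. Thus, for large $r$,
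\[
C_k^{(r)}\le I_k(\bar P)+O(\sigma^2/r)-c_2\sigma^2\le C_k^{\iid}.
\]
Corollary~\ref{cor:bounds} completes the proof of (a).

(b) Take $\bar P=P$ and a unit vector $h$ with $h\sV_P=0$. The entries of $h$ sum to zero because each row of $\sV_P$ sums to one. If each of the $k$ inputs has distribution $P+\sigma h$ or $P-\sigma h$, then the output distribution is $\bar Q+O(\sigma^2)$, and the divergence in \eqref{eq:golden} is $O(\sigma^4)$. Taking all signs equal shows that the second derivative of $I_k$ in direction $h$ is $k(k-1)\Lambda(h,h,P,\dots,P)$. Hence $\lambda\triangleq-\Lambda(h,h,P,\dots,P)>0$.

Now let $r\ge k$ be even, and give half of the classes each sign. The signs of two distinct random classes have correlation $-1/(r-1)$. By \eqref{eq:without} and \eqref{eq:golden},
\[
C_k^{(r)}\ge C_k^{\iid}+\binom k2\frac{\lambda\sigma^2}{r-1}-O(\sigma^3/r)-O(\sigma^4).
\]
Setting $\sigma^2=c_3/r$ for a small constant $c_3>0$ gives $C_k^{(r)}\ge C_k^{\iid}+c_4/r^2$ with $c_4>0$. Apply Corollary~\ref{cor:bounds} with the least even $r>\max\{k,\binom k2/\epsilon\}$. \hfill$\blacksquare$

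\section{Uncomputability of the $\epsilon$-Capacity}\label{sec:unc}
No algorithm decides whether an integer polynomial $\Phi(z_1,\dots,z_d)$ has a root in the positive integers \cite{matiyasevich}. We reduce this problem to the computation of $C_K(\epsilon)$. In this section, $k=K$, and ``root'' means a root in the positive integers.

\subsection{Reduction to a Game}
A \emph{game} consists of a finite label set $\cA$ and a symmetric function $g\colon\cA^k\to[0,1]$. A \emph{strategy} consists of a finite probability space $(\cV,\mu)$ and maps $\lambda_t\colon\cV\to\cA$ indexed by a random \emph{time} $t$ with finitely many values. A tuple in $\cV^k$ \emph{passes at level} $\rho$ if
\[
\E_t[g(\lambda_t(v_1),\dots,\lambda_t(v_k))]\ge\rho.
\]
Let $\val(\rho)$ be the supremum, over all strategies, of the probability that $k$ independent samples from $\mu$ pass. We call these samples \emph{players}.

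\begin{proposition}\label{prop:game}
From $\Phi$ one can compute $k$, a game with rational $g$, and an algebraic $\theta\in(0,1)$ such that the following hold with $\eta=2^{-k}$. If $\Phi$ has a root, then $\val(1-\eta/2)>\theta$. Otherwise, $\val(1-3\eta/4)\le\theta$.
\end{proposition}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:unc}]
Let $\cX=\{0\}\cup(\cA\times\{0,1\}^B)$, so that a nonzero input is a label with a $B$-bit payload. The channel always outputs the multiset of labels of the nonzero inputs. If there are $k$ nonzero inputs, then with probability $g$ of their labels it also outputs the multiset of the complete inputs. We call this event \emph{delivery}. This channel is a RAC with rational transition probabilities. Put $\epsilon=1-\theta$.

Suppose that $\Phi$ has a root, and take a strategy that passes at level $1-\eta/2$ with probability above $\theta$. Assign points of $\cV$ to $r$ classes with empirical distribution tending to $\mu$. Divide $[0,\tau_k]$ according to the distribution of $t$. A class assigned to $v$ sends the label $\lambda_t(v)$ and a uniform payload. At each time,
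\[
I_{S|E}\ge g\cdot(|S|B-\log|S|!)\ge|S|(gB-\log k).
\]
Every set of classes whose points pass is therefore served at the sum-rate $R_1=kB(1-\eta/2)-k\log k$. For large $r$, \eqref{eq:single} gives $\epsilon^*_{k,1}(R_1)<\epsilon$. Thus $C_k(\epsilon)\ge R_1$.

Suppose that $\Phi$ has no root. With $c_0=k\log(|\cA|+1)+1$, we have $I_E\le H(Y)\le c_0+kB\,\Prob[\text{delivery}]$. If $E$ is served at a sum-rate $R\ge R_0=kB(1-3\eta/4)+c_0$, then its time-averaged delivery probability is at least $1-3\eta/4$. Any schedule defines a strategy on the uniform space $[r]$: choose a uniform instant in $[0,\tau_k]$, draw the labels of all classes independently, and replace silence by an arbitrary label. Served sets pass at level $1-3\eta/4$, so $\alpha_{r,k}d^*\le\theta$. Letting $r\to\infty$ in \eqref{eq:single} gives $\epsilon^*_{k,1}(R)\ge\epsilon$. Thus $C_k(\epsilon)\le R_0$.

Choose $B$ with $R_1-R_0>2$. An approximation of $C_k(\epsilon)$ to within one bit then decides whether $\Phi$ has a root.
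\end{IEEEproof}

The rest of this section proves Proposition~\ref{prop:game}.

\subsection{Two Lemmas}
Consider a finite partition of a probability space into cells of positive masses $a_i$. Its \emph{mass variable} $w$ is the mass of the cell containing a random point. Then $\E[w^{j-1}]=\sum_ia_i^j$ is the probability that $j$ independent points lie in one cell.

\begin{lemma}\label{lem:dioph}
From $\Phi$ one can compute an integer polynomial $\Psi$ in $2d$ variables, with no constant term, that has the following property. There exist $2d$ partitions whose independent mass variables satisfy $\E[\Psi(w_1,\dots,w_{2d})]>0$ if and only if $\Phi$ has a root.
\end{lemma}

The next lemma converts approximate agreement into an equivalence relation without any loss of probability.

\begin{lemma}\label{lem:cluster}
Let a finite probability space carry a pseudometric, and let $\zeta>0$. The space has a partition into cells of diameter at most $4\zeta$ and masses $a_i$ such that, for every $j\ge1$, the probability that $j$ independent points are pairwise within distance $\zeta$ is at most $\sum_ia_i^j$.
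\end{lemma}

\subsection{Design of the Game}
A label is a pair consisting of a \emph{type} in $\{0,\dots,q\}$ and a \emph{bit}. The numbers of players of each type select a test, and the test checks whether players of the same type have equal bits. Each monomial of $\Psi$ has its own tests.

Types other than $0$ and $2$ are \emph{inner} types. Type $j+2$, for $j\in[2d]$, is the \emph{variable} type for $w_j$. The types above $2d+2$ are \emph{spare} types. Let $m$ be the count vector on the inner types with $m_i=i$. Let $s$ be its total, and let $\pi^*=m/s$. For an inner count vector $c$ with total $s$, let $\varphi_c(\pi)$ be its multinomial probability under a distribution $\pi$ on the inner types. Then
\begin{equation}\label{eq:ratio}
\frac{\varphi_c(\pi^*)}{\varphi_m(\pi^*)}=\prod_i\frac{i^{c_i-i}\,i!}{c_i!}.
\end{equation}
The $i$-th factor equals $1$ both for $c_i=i$ and for $c_i=i-1$.

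Write $\Psi=\sum_a\psi_aw^a$, where $a$ ranges over the exponent vectors occurring in $\Psi$ together with $a=0$, for which $\psi_0=0$. Let $\rho_a$ be the product of the factors in \eqref{eq:ratio} over the variable types when $c_{j+2}=a_j+1$. Choose a positive integer $\kappa$ such that every $\kappa/\rho_a$ is an integer, and put $\kappa^-=\kappa\sum_{\psi_a<0}|\psi_a|$. Choose $J\ge2$ such that $\kappa$ divides $J!$, $J!\ge\kappa^-$, and
\[
l_a\triangleq J-1+\sum_{j=1}^{2d}\big(a_j+1-(j+2)\big)\ge1\quad\text{for all }a.
\]
Define the nonnegative integers $\nu_a=\kappa|\psi_a|/\rho_a$ for $a\ne0$ and $\nu_0=(J!-\kappa^-)/\rho_0$.

A \emph{test vector} for $a$ has $c_1=J$ and $c_{j+2}=a_j+1$; it has $c_i=i-1$ on exactly $l_a$ spare types and $c_i=i$ on the other spare types. Its total is $s$, and its ratio \eqref{eq:ratio} is $\rho_a/J!$. Take $q$ large enough that $\nu_a$ distinct test vectors exist for each $a$, and select that many. None of these choices depends on $k$.

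Let $k$ be a large even integer. Denote by $(c,j)$ the count vector with inner part $c$, with $j$ players of type $2$, and with $k-s-j$ players of type $0$. The \emph{admissible} count vectors, and their \emph{hard} and \emph{soft} types, are as follows.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Count vector&Hard types&Soft types\\ \hline
$(m,2)$, the \emph{base} vector&none&none\\
$(m,k/2)$ and $(m,k/2+1)$&none&$2$\\
$(c,k/2)$, $c$ selected for $a$, $\psi_a\ge0$&$2$ and the variable types&none\\
$(c,k/2)$, $c$ selected for $a$, $\psi_a<0$&$2$&the variable types\\ \hline
\end{tabular}
\end{center}
A type \emph{agrees} if all of its players have the same bit. Set $g=0$ if the count vector is inadmissible or some hard type does not agree. Otherwise, set $g=1-\eta$ if there are soft types and all of them agree, and set $g=1$ in the remaining cases.

\subsection{The Ideal Value}
Let $p$ be a distribution on the types, and let $\pi$ be its conditional distribution on the inner types. Let $A_0$, $A_1$, and $A_2$ be the probabilities that exactly $s$ players have inner types and that $2$, $k/2$, and $k/2+1$ players, respectively, have type $2$. These three quantities depend only on $(p_0,p_2)$. Define
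\begin{equation}\label{eq:theta}
\theta\triangleq\max_p\ \varphi_m(\pi)(A_0+A_1+A_2)=\varphi_m(\pi^*)\max_p\,(A_0+A_1+A_2).
\end{equation}
This is the maximum of a rational polynomial over a simplex. It is therefore algebraic and can be computed by quantifier elimination.

Suppose that the points of each type are partitioned into cells. Call a tuple \emph{ideal} if it satisfies three conditions: its count vector is admissible; each hard type has all of its players in one cell; and, if there are soft types, some soft type does not have all of its players in one cell. Let $w_1,\dots,w_{2d}$ and $w_*$ be independent mass variables of the variable types and of type $2$, with masses taken conditionally on the type. Put $G_1=\E[w_*^{k/2-1}]$ and $G_2=\E[w_*^{k/2}]$. Summing over the table, the probability of an ideal tuple is
\begin{equation}\label{eq:ideal}
F=\varphi_m(\pi)(A_0+A_1+A_2)+A_1G_1\,\Xi(\pi)-\varphi_m(\pi)A_2G_2.
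\end{equation}
Here $\Xi(\pi)=\sum_c\varphi_c(\pi)\xi_c-\varphi_m(\pi)$, where the sum runs over the selected test vectors, and $\xi_c$ equals $\E[w^a]$ if $\psi_a\ge0$ and $1-\E[w^a]$ if $\psi_a<0$. The choice of the $\nu_a$ gives
\begin{equation}\label{eq:xi}
\Xi(\pi^*)=\varphi_m(\pi^*)\,\frac{\kappa}{J!}\,\E[\Psi(w_1,\dots,w_{2d})].
\end{equation}

All estimates below are for $k\to\infty$. Their constants depend only on $\Phi$ and are computable, so a sufficiently large $k$ can be computed. A quantity is \emph{negligible} if it is $O(2^{-ck})$ for such a constant $c>0$.

Extend $m$ by $m_2=2$ and $m_0=k-s-2$, so that $m_0,\dots,m_q$ are distinct. Let $p^*=(m_i/k)_i$, let $b(p)$ be the probability of the base vector, and let $\beta=b(p^*)\le\theta$. Since $\beta\to\prod_{i=1}^qe^{-i}i^i/i!$, it is bounded away from $0$ and $1$. We use three facts, valid for large $k$.
\begin{itemize}
\item[(F1)] $b(p)\le\beta e^{-k\|p-p^*\|_1^2/2}$. This follows from $b(p)=\beta2^{-kD(p^*\|p)}$ and Pinsker's inequality.
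\item[(F2)] For every $p$, the admissible vectors other than the base vector have total probability at most $\beta/4$. Indeed, a binomial variable with $k$ trials lies in $\{k/2,k/2+1\}$ with probability $O(k^{-1/2})$.
\item[(F3)] If $b(p)\ge\beta/2$, then the probability that at least $k/2-1$ players have type $2$ is at most $2^kp_2^{k/2-1}\le\eta$, because $p_2=O(k^{-1/2})$ by (F1).
\end{itemize}
In particular, $\beta\le\theta\le\beta+\eta<1$.

\subsection{Proof of Proposition~\ref{prop:game}}
\emph{Suppose that $\Phi$ has a root.} Let $p$ attain \eqref{eq:theta}. Then $\pi=\pi^*$. Also $b(p)>0$ by (F2), so all types have positive mass and $A_1>0$. Partition the variable types as in Lemma~\ref{lem:dioph}, so that $\Xi(\pi^*)>0$. Partition type $2$ into $n$ equal cells. Then $G_2=G_1/n$, and \eqref{eq:ideal} gives $F>\theta$ for large $n$.

Let $\cV$ be the set of cells. Each cell keeps its type at all times, and the cells receive independent uniform bits. Two distinct cells have equal bits with probability $1/2$, so every ideal tuple passes at level $1-\eta/2$. Hence $\val(1-\eta/2)>\theta$.

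\emph{Suppose that $\Phi$ has no root.} Assume, for a contradiction, that for some strategy the set $\cG$ of tuples passing at level $1-3\eta/4$ has $\Prob[\cG]>\theta$. Keeping the maps $\lambda_t$ fixed, choose $\mu$ to maximize $\Prob[\cG]$, and delete the points of mass zero. The partial derivative of $\Prob[\cG]$ in $\mu(v)$ is $k\,\Prob[\cG|v_1=v]$. By optimality, these derivatives are all equal, so
\begin{equation}\label{eq:degree}
\Prob[\cG|v_1=v]=\Prob[\cG]>\beta\qquad\text{for every }v\in\cV.
\end{equation}
A passing tuple has $g=0$ for at most a fraction $\eta$ of the time. Let $f_t(v)$ be the type of $v$ at time $t$, and let $p_t$ be its distribution under $\mu$.

\emph{Step 1: Types are nearly constant on average.} Let $\cB_t$ be the event that the players have the base count vector at time $t$, and let $\Delta_t=\Prob[\cG\setminus\cB_t]$. The probability that a tuple passes and is inadmissible at time $t$ has mean at most $\eta$ over $t$. By (F2), this probability is at least $\beta/4$ whenever $b(p_t)<\beta/2$, so such times have probability $O(\eta)$. Applying (F3) at the other times gives $\E_t[\Delta_t]=O(\eta)$.

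Call $t$ \emph{regular} if $\Delta_t\le\sqrt\eta$. All but a negligible fraction of times are regular. Since $\Prob[\cB_t]\le\beta<\Prob[\cG]$, a regular time satisfies
\[
\Prob[\cB_t\triangle\cG]\le2\sqrt\eta,\qquad b(p_t)\ge\beta-\sqrt\eta.
\]
By (F1), $\|p_t-p^*\|_1$ is then negligible. If $t$ is regular, $f_t(v_1)=i$, and $f_t(v_2)=j$, then Bayes' rule gives
\begin{equation}\label{eq:twopoint}
\Prob[\cB_t|v_1,v_2]=b(p_t)\frac{m_i(m_j-1\{i=j\})}{k(k-1)\,p_{t,i}\,p_{t,j}}
=\frac{\beta k}{k-1}\Big(1-\frac{1\{i=j\}}{m_i}\Big)+\text{negligible}.
\end{equation}

Fix a regular time $t_0$, and put $f=f_{t_0}$. For regular $t$, the functions \eqref{eq:twopoint} at $t$ and at $t_0$ have mean absolute difference at most $\Prob[\cB_t\triangle\cB_{t_0}]\le4\sqrt\eta$. The numbers $0,1/m_0,\dots,1/m_q$ are at least $k^{-2}$ apart. The two functions therefore differ by at least $\beta/(2k^2)$ on the event $f_t(v_1)\ne f(v_1)=f(v_2)$. This event has probability at least $\mu(f_t\ne f)/(2k)$. It follows that $\E_t[\mu(f_t\ne f)]$ is negligible.

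\emph{Step 2: Every point has a nearly constant type.} Fix $v\in\cV$, and draw $v_2,\dots,v_k$ from $\mu$. By Step 1, Markov's inequality, and (F3), there is a negligible $\zeta_0$, independent of $v$, such that the following two statements hold except with negligible probability.
\begin{itemize}
\item Outside a fraction $\zeta_0$ of the time, $f_t(v_i)=f(v_i)$ for all $i\ge2$.
\item Fewer than $k/2-1$ of the points $v_2,\dots,v_k$ have $f(v_i)=2$.
\end{itemize}
By \eqref{eq:degree}, some choice of $v_2,\dots,v_k$ satisfies both statements and has $(v,v_2,\dots,v_k)\in\cG$. Outside a fraction $\zeta_1=\zeta_0+\eta$ of the time, this tuple is admissible and its last $k-1$ types are given by $f$. At such times, it has fewer than $k/2$ players of type $2$, so its count vector is the base vector. This determines $f_t(v)$. Hence there is a map $\bar f$ from $\cV$ to the types with
\[
\Prob_t[f_t(v)\ne\bar f(v)]\le\zeta_1\qquad\text{for every }v\in\cV.
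\]

\emph{Step 3: Comparison with the ideal value.} From now on, types refer to $\bar f$, and $p$ is their distribution. Define the distance between two points as the fraction of time during which their bits differ. Put $\zeta=k\zeta_1+\eta$, which is negligible. A passing tuple has an admissible count vector, and its players of any one hard type are pairwise within distance $\zeta$. In particular, $b(p)\ge\beta/2$ by (F2), so all types have positive mass.

Apply Lemma~\ref{lem:cluster} to each type with its conditional distribution. Suppose that an admissible tuple has soft types and that each of them has all of its players in one cell. Then $g\le1-\eta$ outside a fraction $k\zeta_1+4k\zeta<1/4$ of the time, so the tuple does not pass. Given the types of all players, the players of different types are independent. Lemma~\ref{lem:cluster} bounds the probability of the condition on each hard type by its ideal counterpart. Therefore $\Prob[\cG]\le F$, with $F$ as in \eqref{eq:ideal}.

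\emph{Step 4: The ideal value is at most $\theta$.} Let $\delta=\|\pi-\pi^*\|_1\le2$. As in (F1),
\[
\varphi_m(\pi)\le\varphi_m(\pi^*)e^{-\delta^2/2}\le\varphi_m(\pi^*)(1-\delta^2/5).
\]
The first term in \eqref{eq:ideal} is thus at most $\theta-\beta\delta^2/5$. By Lemma~\ref{lem:dioph} and \eqref{eq:xi}, $\Xi(\pi^*)\le0$. Since each $\xi_c$ lies in $[0,1]$, we have $\Xi(\pi)\le C\delta$ for a constant $C$ independent of $k$. Further, $\varphi_m(\pi)\ge b(p)\ge\beta/2$, and $G_2\ge\E[w_*^{k-2}]\ge G_1^2$. The last two terms in \eqref{eq:ideal} therefore sum to at most
\[
C\delta A_1G_1-\frac\beta2A_2G_1^2\le\frac{C^2A_1^2}{2\beta A_2}\,\delta^2.
\]
By (F3), $A_1\le\eta$. Also $kp_2\ge b(p)\ge\beta/2$, so
\[
\frac{A_1}{A_2}=\frac{(k/2+1)\,p_0}{(k/2-s)\,p_2}=O(k).
\]
Consequently, $F\le\theta-\big(\beta/5-O(k\eta)\big)\delta^2\le\theta$. This contradicts $\theta<\Prob[\cG]\le F$. \hfill$\blacksquare$

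\section{Conclusion}\label{sec:conc}
On a finite-alphabet RAC with finitely many transmitters, the best first-order use of a positive joint error probability is to let the messages select the transmitters' roles. The resulting extremal problem has a single-letter solution for two transmitters, and its exact thresholds are undecidable in general. We close with three questions that this paper leaves open.
\begin{itemize}
\item \emph{A fixed number of transmitters:} Does Theorem~\ref{thm:unc} hold for some fixed $K$, perhaps $K=3$, and for rational $\epsilon$?
\item \emph{Second-order terms:} What is the dispersion on a step of the staircase \eqref{eq:stair}, where part of the error probability is spent on incompatible classes?
\item \emph{Per-user error:} Under this criterion, a receiver can profit from decoding only some of the active transmitters. What is the exact counterpart of Theorem~\ref{thm:region}?
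\end{itemize}

\appendices
\section{Proofs of Lemmas \ref{lem:complete}--\ref{lem:cluster}}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:complete}]
(a) Averaging \eqref{eq:serve} with $S=E$ over all $E$ gives $\tau_kC_k^{(r)}\ge k$. For the other direction, divide $[0,\tau_k]$ equally among the $r!$ permutations of a maximizer in \eqref{eq:Cr}. We argue as in \cite[Lemma~2]{yke}. Let $\delta_j$ be the average of $I(X_{i_j};Y|X_{i_1},\dots,X_{i_{j-1}})$ over all $k$-tuples of distinct classes. The inputs are independent, so further conditioning cannot decrease this mutual information. By symmetry, $\delta_1\le\dots\le\delta_k$. By the chain rule, the time average of $I_{S|E}$ is the sum of the last $|S|$ of the $\delta_j$, which is at least $|S|C_k^{(r)}/k$.

(b) Let $i_1,\dots,i_k$ be i.i.d.\ uniform on $[r]$, and given these indices draw the inputs independently from $P_{i_1},\dots,P_{i_k}$. The inputs $X$ are then i.i.d.\ $\bar P$, and $I_k(\bar P)=I(X;Y)\ge I(X;Y|i_1,\dots,i_k)$. The indices are distinct with probability $\alpha_{r,k}$, which gives the upper bound. Taking all $P_i$ equal gives the lower bound.
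\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:dioph}]
Consider one partition with masses $a_i$, and let $x=\E[w]$ and $v=\mathrm{Var}[w]$. The numbers $y_i=a_i/x$ satisfy
\[
\sum_iy_i=\sum_iy_i^2=\frac1x,\qquad\sum_iy_i(y_i-1)^2=\frac v{x^3}.
\]
Let $n$ be the number of $i$ with $y_i\ge1/2$. Then $1\le n\le2/x$. For all $y\ge0$, we have $|2y-y^2-1\{y\ge1/2\}|\le8y(y-1)^2$. Summing over $i$ gives
\begin{equation}\label{eq:integer}
|1/x-n|\le8v/x^3.
\end{equation}

Let $\Theta=1-\Phi^2$, let $D$ bound its degree, and define the polynomial
\[
\Psi_0(x_1,\dots,x_d)=(x_1\cdots x_d)^{D+3}\,\Theta(1/x_1,\dots,1/x_d).
\]
Take $d$ partitions with parameters $x_j,v_j,n_j$. On the box $\prod_j[1,2/x_j]$, the partial derivatives of $\Theta$ are bounded in absolute value by $C_1(x_1\cdots x_d)^{-D}$, with $C_1$ computable from $\Phi$. If $\Phi$ has no root, then $\Theta(n_1,\dots,n_d)\le0$, and \eqref{eq:integer} gives $\Psi_0(x_1,\dots,x_d)\le8C_1\sum_jv_j$. Taylor's theorem on $[0,1]^d$ gives $\E[\Psi_0(w_1,\dots,w_d)]\le\Psi_0(x_1,\dots,x_d)+C_2\sum_jv_j$, with $C_2$ computable. Choose an integer $C_3\ge8C_1+C_2$, and set
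\[
\Psi=\Psi_0(w_1,\dots,w_d)-C_3\sum_{j=1}^d(w_j-w_{d+j})^2.
\]
This polynomial has no constant term. By independence, $\E[(w_j-w_{d+j})^2]\ge v_j$. Hence $\E[\Psi]\le0$ if $\Phi$ has no root.

If $(n_1,\dots,n_d)$ is a root, let partitions $j$ and $d+j$ each consist of $n_j$ equal cells. Then $\Psi=(n_1\cdots n_d)^{-D-3}>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cluster}]
Remove cells one at a time, taking all balls within the set of remaining points. Choose a remaining point whose closed ball $B$ of radius $\zeta$ has the largest mass $x$. The next cell is the concentric closed ball $B'$ of radius $2\zeta$. Let $y$ be the mass of $B'\setminus B$.

Call a $j$-tuple close if its points are pairwise within distance $\zeta$. A close tuple of remaining points that meets $B$ lies in $B'$. Thus a close tuple of remaining points that meets $B'$ either lies in $B$ or has a point in $B'\setminus B$. In the second case, its other points lie in a ball of mass at most $x$ around that point. These tuples therefore have total probability at most
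\[
x^j+jyx^{j-1}\le(x+y)^j.
\]
Count each close tuple at the first cell that it meets, and sum over the cells.
\end{IEEEproof}

\end{document}
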